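# Stochasticity of Optimal Policies via a Simple Reflection Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Kuang, Qiu, Li and Wang (NeurIPS 2020) proved that regularization by a generalized energy distance makes optimal policies stochastic at every state, provided the kernel is steep enough at the origin. Their proof differentiates the potential of a nonsmooth kernel and then treats three cases, according to the gradient and to the boundary of the action space. We give a short, self-contained proof with no gradient and no cases. The idea is to pair an action with its mirror image, so that the first-order terms cancel by the parallelogram law. The proof needs only half the regularization strength of the original, and an example shows that the new constant is optimal.

## 1 Introduction

Regularization is a standard way to obtain stochastic policies in reinforcement learning (RL). Zhou et al. [12] proposed to penalize the generalized energy distance (GED) from the policy to the uniform distribution, a quantity that can be estimated from samples alone. However, unlike differential entropy, GED charges a deterministic policy only a finite penalty. Whether it really forces randomization therefore needs a proof.

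Their main guarantee [12, Theorem 4] settles this point: if the kernel grows fast enough near zero, relative to the Lipschitz constant of the Q-function, then no optimal action distribution is a Dirac measure. The difficulty is that GED has two competing parts. One repels sampled actions from each other, and the other attracts them to the uniform distribution. Most of the original proof goes into finding a direction in which the attraction does no harm.

To avoid this search, we add the attraction terms in two opposite directions and bound the sum by concavity. Any feasible direction then works. We obtain the full theorem with a better, and sharp, constant. We also prove the existence theorem [12, Theorem 1] and the coordinatewise variant [12, Theorem 7], so no result of [12] is assumed. All proofs are in Appendix A, and the main one is in Appendix A.1.

## 2 Preliminaries

**Notation:** Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a Markov decision process (MDP) with bounded reward $r$ and discount $\gamma\in(0,1)$. The state space $\mathcal S\subset\mathbb R^m$, the transition kernel $P$ and the reward are Borel. The action space $\mathcal A\subset\mathbb R^n$ is compact and has at least two points. Let $\Delta$ be a nonempty set of Borel probability measures on $\mathcal A$, with the weak topology. A policy is a Borel map $s\mapsto\pi(\cdot|s)\in\Delta$, and $\Pi$ is the set of policies. We write $\delta_a$ for the Dirac measure at $a$ and $\|\cdot\|$ for the Euclidean norm. Functions are compared pointwise.

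**Regularized RL:** Following [12], a regularizer has the form
$$\mathcal F(q)=\mathbb E_{a\sim q}[f(a)]+\mathbb E_{a,a'\sim q}[g(a,a')],\tag{1}$$
where $f$ and $g$ are continuous and samples are independent. Fix a weight $\alpha\ge0$. For a bounded Borel function $v$ on $\mathcal S$, put
$$Q_v(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[v(s')],\qquad (\mathcal T_\pi v)(s)=\mathbb E_{a\sim\pi(\cdot|s)}[Q_v(s,a)]+\alpha\mathcal F(\pi(\cdot|s)).$$
The operator $\mathcal T_\pi$ is a monotone $\gamma$-contraction in the supremum norm. Its fixed point is the regularized value function $V^\pi_\alpha$, and $Q^\pi_\alpha=Q_{V^\pi_\alpha}$. Iterating $\mathcal T_\pi$ gives the usual comparisons
$$v\le\mathcal T_\pi v\ \Rightarrow\ \mathcal T_\pi v\le V^\pi_\alpha,\qquad\qquad \mathcal T_\pi v\le v\ \Rightarrow\ V^\pi_\alpha\le v.\tag{2}$$
A policy $\pi$ is *optimal* if $V^\pi_\alpha\ge V^\sigma_\alpha$ for all $\sigma\in\Pi$. In that case $Q^\pi_\alpha$ equals $Q^*_\alpha\triangleq\sup_{\sigma\in\Pi}Q^\sigma_\alpha$. The two assumptions of [12] are as follows.

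**Assumption 1.** *$\Delta$ is closed under weak convergence.*

**Assumption 2.** *For every policy $\pi$ and state $s$, the map $a\mapsto Q^\pi_\alpha(s,a)$ is $L$-Lipschitz.*

**Generalized energy distance:** Let $\phi:[0,\infty)\to\mathbb R$ be continuous, nondecreasing and concave. Define
$$d_\phi^2(q,p)=2\,\mathbb E_{x\sim q,y\sim p}[\phi(\|x-y\|^2)]-\mathbb E_{x,x'\sim q}[\phi(\|x-x'\|^2)]-\mathbb E_{y,y'\sim p}[\phi(\|y-y'\|^2)].$$
This includes the regularizers analyzed in [12], whose kernels are continuous and have a completely monotone derivative $\phi'$. Adding a constant to $\phi$ does not change $d^2_\phi$, so we take $\phi(0)=0$.

Let $u$ be any probability measure on $\mathcal A$ without atoms. In [12] it is the uniform distribution. The GED regularizer is $\mathcal F(q)=-d_\phi^2(q,u)$, which has the form (1).

## 3 From Gradients to Reflections

We first locate the difficulty in the existing proof (Section 3.1) and explain how a reflection removes it (Section 3.2). We then state the results (Section 3.3) and discuss the threshold (Section 3.4).

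### 3.1 Limitations of the Gradient Argument

The proof in [12] compares $\delta_b$ with $\frac12(\delta_b+\delta_{b'})$ for a nearby action $b'$. It must choose $b'$ so that the attraction term $f(a)=-2\,\mathbb E_{y\sim u}[\phi(\|a-y\|^2)]$ does not decrease to first order. This choice has two costs.

First, it uses the continuous differentiability of $f$, which is stated there without proof. This needs a separate argument, because the hypothesis of the theorem makes the kernel nondifferentiable at $a=y$.

Second, it distinguishes three cases: $\nabla f(b)=0$; $\nabla f(b)\ne0$ with $b$ in the interior; and $\nabla f(b)\ne0$ with $b$ on the boundary. The last case contains its own proof by contradiction, which follows the gradient out of $\mathcal A$.

### 3.2 The Reflection Argument

Place the supposedly optimal action at the origin. Let $W(x)$ be the change in $\mathbb E_{y\sim u}[\phi(\|a-y\|^2)]$ when $a$ moves from $0$ to $x$. For small $x\in\mathcal A$, the proof has three steps.

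1. **Perturb.** Moving a little mass to $x$ cannot help, so $W(x)\ge c\,\phi(\|x\|^2)$ for a constant $c>0$.
2. **Reflect.** Projection onto $\mathcal A$ does not increase $W$, so $W(-x)\ge0$, whether or not $-x$ is an action.
3. **Add.** Concavity gives $W(x)+W(-x)\le o(\phi(\|x\|^2))$, which contradicts the first two steps.

### 3.3 Theoretical Results

We measure the steepness of the kernel by
$$\lambda\triangleq\liminf_{t\to0^+}\frac{\phi(t^2)}{t}\in[0,\infty].$$

**Theorem 1.** *Let $\mathcal A$ be convex, let $\Delta$ consist of all Borel probability measures on $\mathcal A$, and let $\mathcal F(q)=-d^2_\phi(q,u)$. If Assumption 2 holds, $\alpha>0$ and $2\alpha\lambda>L$, then no optimal policy is a Dirac measure at any state.*

Theorem 1 contains [12, Theorem 4], which assumes $\lim_{z\to0^+}2\alpha\sqrt z\,\phi'(z)>L$. Indeed, that assumption forces $\alpha>0$. By the mean value theorem, $\phi(t^2)/t=2\xi\phi'(\xi^2)$ for some $\xi\in(0,t)$, so the assumption says that $\alpha\lambda>L$.

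The next statement is [12, Theorem 1]. The proof of Theorem 1 does not use it, but it shows that there is an optimal policy to speak of.

**Theorem 2.** *Let $\mathcal F$ have the form (1), and let Assumptions 1 and 2 hold. Then an optimal policy exists, and every optimal policy $\pi$ satisfies*
$$\pi(\cdot|s)\in\arg\max_{q\in\Delta}\ \mathbb E_{a\sim q}[Q^*_\alpha(s,a)]+\alpha\mathcal F(q)\qquad\text{for all }s\in\mathcal S.$$

The algorithm of [12] uses the coordinatewise distance $\tilde d^2_\phi(q,u)=\sum_{i=1}^n d^2_\phi([q]_i,[u]_i)$, where $[q]_i$ is the $i$th marginal of $q$. The same argument covers this case and improves [12, Theorem 7] by the same factor.

**Theorem 3.** *Let $\mathcal A$ be a product of intervals, let $u$ be uniform, let $\Delta$ consist of all product probability measures on $\mathcal A$, and let $\mathcal F(q)=-\tilde d^2_\phi(q,u)$. If Assumption 2 holds, $\alpha>0$ and $2\alpha\lambda>L$, then no optimal policy is a Dirac measure at any state.*

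### 3.4 Discussion on the Threshold

**Power kernels** For $\phi(z)=z^\kappa$ with $0<\kappa<1/2$, we have $\lambda=\infty$, and every $\alpha>0$ suffices. For $\phi(z)=\sqrt z$, we have $\lambda=1$, and the condition $\alpha>L$ of [12] becomes $\alpha>L/2$. The factor two comes from moving an infinitesimal mass rather than half of the mass.

**Sharpness** The constant cannot be improved further, and the inequality must be strict.

**Theorem 4.** *Let $\mathcal A=[-1,1]$, let $u$ be uniform, and let $\phi(z)=\sqrt z$. Take $\Delta$ and $\mathcal F$ as in Theorem 1. Whenever $0<2\alpha\le L$, some MDP satisfies Assumption 2 and has a deterministic optimal policy.*

## 4 Related Work

Our proof draws on regularized dynamic programming and on the theory of energy minimization.

**Regularization in RL** The closest work is Zhou et al. [12], to whom the setting, the stochasticity theorem and the use of two-point mixtures are due. We know of no other proof of their theorem. Geist et al. [7] develop dynamic programming for general regularized MDPs. Han et al. [8] derive optimal exploratory distributions for Choquet regularizers. Lemma 2 and our proof of Theorem 2 adapt the classical policy improvement method of Howard [9] and Blackwell [5], and we claim no novelty for them.

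**Minimizers of Energies** Testing a minimizer by moving a small mass is classical in potential theory; see Björck [4], and Pronzato and Zhigljavsky [10, Theorem 3.1] for a recent account. Balagué et al. [2] show that strong repulsion excludes atoms in local minimizers of interaction energies on $\mathbb R^n$. They combine a small mass transfer with a comparison between a potential and its averages over balls. Our third step can be viewed as a two-point version of that comparison. Their theorem has no Lipschitz external field and no boundary, so it does not apply here. The observation that points outside a convex set are beaten, in every distance to the set's points, by points inside it goes back to Fejér [6]. Székely and Rizzo [11] survey energy distances. Our contribution is to combine these devices into a proof that needs no regularity of the potential and reaches the sharp constant.

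## 5 Conclusion

The stochasticity of GED-regularized optimal policies follows from a small mass transfer, a projection and the parallelogram law. The argument uses neither complete monotonicity of $\phi'$ nor uniformity of $u$, and it treats interior and boundary actions alike. The resulting condition $2\alpha\lambda>L$ is sharp.

## A Proofs for Section 3

### A.1 Proof of the Main Theorem

The first lemma solves the problem at a single state. The second passes from the MDP to a single state.

**Lemma 1.** *Let $\mathcal A$ be convex, let $h:\mathcal A\to\mathbb R$ be $L$-Lipschitz, and suppose that $\alpha>0$ and $2\alpha\lambda>L$. Then no Dirac measure maximizes $J(q)=\mathbb E_{a\sim q}[h(a)]-\alpha d^2_\phi(q,u)$ over the probability measures on $\mathcal A$.*

*Proof.* Suppose that one does. After a translation, it is $\delta_0$. Let $Y\sim u$ and define
$$W(x)=\mathbb E\big[\phi(\|x-Y\|^2)-\phi(\|Y\|^2)\big],\qquad x\in\mathbb R^n.$$
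Since $\lambda>L/(2\alpha)$, we can fix $\mu>L/(2\alpha)$ and $\rho>0$ such that $\phi(t^2)\ge\mu t$ for $0\le t\le\rho$. Put $c=1-L/(2\alpha\mu)>0$. Let $x\in\mathcal A$ with $t=\|x\|\le\rho$.

*Perturb.* For $0<\epsilon<1$, the definition of $d_\phi^2$ gives
$$0\ \ge\ \frac{J\big((1-\epsilon)\delta_0+\epsilon\delta_x\big)-J(\delta_0)}{\epsilon}\ =\ h(x)-h(0)-2\alpha W(x)+2\alpha(1-\epsilon)\phi(t^2).$$
Letting $\epsilon\to0$, we get
$$W(x)\ \ge\ \phi(t^2)-\frac{Lt}{2\alpha}\ \ge\ c\,\phi(t^2)\ \ge\ 0.\tag{3}$$

*Reflect.* Let $p$ be the point of $\mathcal A$ nearest to $-x$. Projection onto a closed convex set is nonexpansive, so $\|p-y\|\le\|{-x}-y\|$ for every $y\in\mathcal A$. Taking $y=0$ gives $\|p\|\le\rho$, so (3) applies to $p$ as well. As $\phi$ is nondecreasing,
$$W(-x)\ \ge\ W(p)\ \ge\ 0.\tag{4}$$

*Add.* The average of $\|x-Y\|^2$ and $\|x+Y\|^2$ is $\|Y\|^2+t^2$. For $t>0$, inequalities (3) and (4) and the concavity of $\phi$ therefore give
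$$c\ \le\ \frac{W(x)+W(-x)}{\phi(t^2)}\ \le\ 2\,\mathbb E\left[\frac{\phi(\|Y\|^2+t^2)-\phi(\|Y\|^2)}{\phi(t^2)}\right].\tag{5}$$
Because $\mathcal A$ is convex and has a second point, we can let $t\to0^+$. The integrand lies in $[0,1]$, since the increments of a concave function are nonincreasing and $\phi(0)=0$. Almost surely $Y\ne0$. Then the numerator is at most $t^2\phi(\|Y\|^2)/\|Y\|^2$ by concavity, while the denominator is at least $\mu t$, so the integrand tends to $0$. Bounded convergence in (5) yields $c\le0$, a contradiction. □

**Lemma 2.** *If $\pi$ is optimal, then at every state $s$ the measure $\pi(\cdot|s)$ maximizes $\mathbb E_{a\sim q}[Q^\pi_\alpha(s,a)]+\alpha\mathcal F(q)$ over $q\in\Delta$.*

*Proof.* Suppose that some $q$ does strictly better at $s$. Let $\sigma$ use $q$ at $s$ and agree with $\pi$ elsewhere. Then $\mathcal T_\sigma V^\pi_\alpha\ge V^\pi_\alpha$, with strict inequality at $s$. By (2), $V^\sigma_\alpha(s)>V^\pi_\alpha(s)$, so $\pi$ is not optimal. □

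*Proof of Theorem 1.* Let $\pi$ be optimal and let $s$ be a state. The function $h=Q^\pi_\alpha(s,\cdot)$ is $L$-Lipschitz by Assumption 2. By Lemma 2, $\pi(\cdot|s)$ maximizes the corresponding $J$. By Lemma 1, it is not a Dirac measure. □

### A.2 Existence of Optimal Policies

We use two textbook facts.

1. The probability measures on a compact metric space form a compact metrizable space in the weak topology, and $q\mapsto q\times q$ is weakly continuous [3].
2. If $K$ is a nonempty compact metric space and $H:\mathcal S\times K\to\mathbb R$ is Borel in $s$ and continuous in $q$, then some Borel map $\sigma:\mathcal S\to K$ satisfies $H(s,\sigma(s))=\max_{q\in K}H(s,q)$ for all $s$ [1, Theorem 18.19].

*Proof of Theorem 2.* By the first fact and Assumption 1, $\Delta$ is compact and $\mathcal F$ is continuous. By the second, whenever $Q_v$ is continuous in the action, there is a policy $\sigma$ that is *greedy* for $v$, meaning that $\mathcal T_\sigma v\ge\mathcal T_\pi v$ for all $\pi\in\Pi$.

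Start from any policy $\pi_0$. Using Assumption 2, choose $\pi_{k+1}$ greedy for $v_k=V^{\pi_k}_\alpha$. Then $v_k=\mathcal T_{\pi_k}v_k\le\mathcal T_{\pi_{k+1}}v_k$, so (2) gives
$$\mathcal T_\pi v_k\ \le\ \mathcal T_{\pi_{k+1}}v_k\ \le\ v_{k+1}\qquad\text{for all }\pi\in\Pi.$$
Taking $\pi=\pi_k$ shows that the uniformly bounded functions $v_k$ increase to a Borel limit $v$. Bounded convergence gives $\mathcal T_\pi v\le v$. Hence $V^\pi_\alpha\le v$ for every $\pi$, by (2).

The limit $Q_v=\lim_kQ^{\pi_k}_\alpha$ is $L$-Lipschitz in the action, so some policy $\sigma$ is greedy for $v$. From $v_k=\mathcal T_{\pi_k}v_k\le\mathcal T_{\pi_k}v\le\mathcal T_\sigma v$ we get $v\le\mathcal T_\sigma v$, and then $v\le V^\sigma_\alpha$ by (2). Thus $\sigma$ is optimal. The remaining claim is Lemma 2, since $Q^\pi_\alpha=Q^*_\alpha$ for every optimal $\pi$. □

### A.3 The Coordinatewise Regularizer

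*Proof of Theorem 3.* Suppose that $\pi$ is optimal and $\pi(\cdot|s)=\delta_b$. Choose a coordinate $i$ whose interval $\mathcal A_i$ has positive length. Let $h:\mathcal A_i\to\mathbb R$ be the $L$-Lipschitz function obtained from $Q^\pi_\alpha(s,\cdot)$ by freezing the other coordinates at those of $b$.

Replace the $i$th factor of $\delta_b$ by an arbitrary probability measure $\nu$ on $\mathcal A_i$. The result lies in $\Delta$. Up to a constant, its objective in Lemma 2 is $\mathbb E_{a\sim\nu}[h(a)]-\alpha d^2_\phi(\nu,[u]_i)$. This expression is therefore maximized by $\nu=\delta_{b_i}$, which contradicts Lemma 1 applied to $\mathcal A_i$. □

### A.4 Sharpness of the Threshold

*Proof of Theorem 4.* Take $r(s,a)=-L|a|$, and let the transitions be independent of the action. Each $Q^\pi_\alpha(s,\cdot)$ differs from $-L|\cdot|$ by a constant, so Assumption 2 holds.

Let $J$ be as in Lemma 1 with $h(a)=-L|a|$, and let $X,X'$ be independent samples from a probability measure $q$ on $[-1,1]$. Since $\mathbb E_{y\sim u}|a-y|=(1+a^2)/2$ and $|X-X'|\le|X|+|X'|$,
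$$J(q)-J(\delta_0)=-L\,\mathbb E|X|-\alpha\,\mathbb E[X^2]+\alpha\,\mathbb E|X-X'|\ \le\ (2\alpha-L)\,\mathbb E|X|\ \le\ 0.$$
Thus $\delta_0$ maximizes the regularized reward of each step. The law of the states does not depend on the policy, so always playing $0$ is optimal. □
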